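# A SHORT PROOF OF THE CONVERGENCE BOUND FOR THE BLOCK CONJUGATE GRADIENT METHOD WITH A MATRIX-WEIGHTED INNER PRODUCT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the error bound of Futamura, Yano, Imakura, and Sakurai for a real-valued block conjugate gradient method with $s$ right-hand sides. If the coefficient matrix has eigenvalues $0<\theta_1\le\dots\le\theta_n$ with $\theta_s<\theta_n$, the bound gives, in exact arithmetic, the convergence rate associated with the condition number $\theta_n/\theta_s$. We prove it by applying one Chebyshev polynomial to one fixed vector. Under the nonsingularity assumption of the original proof, this vector comes from a linear system of order $s-1$ and yields an explicit constant. A different vector gives the same rate, with another constant, without that assumption. No assumption on the dimension of the block Krylov subspace is needed. An example shows that the condition $\theta_s<\theta_n$, which is implicit in the original proof, cannot be dropped.

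**Keywords:** block conjugate gradient method; multiple right-hand sides; convergence rate; deflation

**MSC 2010:** 65F10, 65F50

## 1. Introduction

This paper is concerned with the iterative solution of

$$(A_{\mathrm R}+\mathrm iA_{\mathrm I})(X+\mathrm iY)=B_{\mathrm R}+\mathrm iB_{\mathrm I}. \tag{1.1}$$

The matrices $A_{\mathrm R},A_{\mathrm I}\in\mathbb R^{n\times n}$ are symmetric, $A_{\mathrm I}$ is positive definite, and there are $s\le n$ right-hand sides.

Futamura et al. [4] reduced (1.1) to a real system whose matrix $G_\gamma$ has eigenvalues $0<\theta_1\le\dots\le\theta_n$. They solved it by the block conjugate gradient (CG) method in the $A_{\mathrm I}$-inner product. Their main theorem (Theorem 4.1 of [4]) bounds the error of the $s$th column after $k$ iterations by

$$\|\boldsymbol e_k^{(s)}\|_{A_{\mathrm I}G_\gamma}^2\le\Big(\frac{\sqrt{\kappa_s}-1}{\sqrt{\kappa_s}+1}\Big)^{2k}c,\qquad \kappa_s=\frac{\theta_n}{\theta_s}, \tag{1.2}$$

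with $c$ independent of $k$. The statement assumes that the other $s-1$ residuals generate a block Krylov subspace of dimension $k(s-1)$. The proof also requires a certain matrix of order $s-1$ to be nonsingular, and it divides by $\theta_n-\theta_s$.

For the standard inner product, the bound is due to O'Leary (Theorem 5 of [6]), and [4] extends her analysis. That approach first applies a Chebyshev polynomial of degree $k$ to the initial error. It then cancels the $s-1$ lowest eigencomponents by $s-1$ auxiliary vectors, each built from its own scaled polynomial of degree $k-1$. The cancellation therefore depends on $k$. It leaves three sums to be estimated, two of them through an inequality for ratios of Chebyshev polynomials.

More recent studies compare the block CG method with a second iteration. Schaerer et al. [8] used a deflated block iteration and obtained a posteriori bounds in terms of Ritz values and subspace angles. Chen et al. [2] used the preconditioned CG method and obtained probabilistic bounds in which the largest eigenvalues are removed. These bounds, however, are of a different kind from (1.2).

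We prove (1.2) by reversing the two steps of the original argument. We cancel the lowest eigencomponents first, once for all $k$, and apply the polynomial afterwards. The auxiliary polynomials, the ratio inequality, the three estimates, and the dimension assumption then become unnecessary. Since the method terminates in finitely many steps, the value of $c$ matters, and we give it explicitly.

The ingredients have precedents. The elimination with a matrix of order $s-1$ is already part of the argument in [4], [6]. Saad [7] reduced the analysis of the block Lanczos eigenvalue method to a single vector with prescribed eigencomponents; see also Tropp [9]. Correcting the initial guess before a CG run is a known technique for multiple right-hand sides [1], [3]. The product of linear factors in Theorem 4.1 (ii) is the classical treatment of outlying eigenvalues [5]. Our contribution is the observation that one fixed correction from the span of the initial residuals suffices for (1.2). We are not aware of an earlier proof along these lines.

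Sections 2 and 3 recall the real system and the method. Section 4 contains the proof. In Section 5 we discuss the constant and give an example, and Section 6 concludes.

## 2. Real-valued formulation

We first recall the coefficient matrix used in [4]. Take $\gamma\in\mathbb R$ for which $A_{\mathrm R}+\gamma A_{\mathrm I}$ is nonsingular, and put

$$G:=G_\gamma:=(A_{\mathrm R}+\gamma A_{\mathrm I})^{-1}\big[A_{\mathrm R}-\gamma A_{\mathrm I}+(1+\gamma^2)A_{\mathrm I}(A_{\mathrm R}+\gamma A_{\mathrm I})^{-1}A_{\mathrm I}\big].$$

The real part of the solution of (1.1) is computed from a system

$$GX=\widehat F. \tag{2.1}$$

In what follows, $\widehat F\in\mathbb R^{n\times s}$ may be arbitrary. The next fact is known from [4], and we include a proof for completeness.

**Proposition 2.1.** *There are numbers $0<\theta_1\le\dots\le\theta_n$ and a real matrix $U=[\boldsymbol u_1,\dots,\boldsymbol u_n]$ such that $U^{\mathrm T}A_{\mathrm I}U=I$ and $G\boldsymbol u_i=\theta_i\boldsymbol u_i$.*

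*Proof.* The matrix $N:=A_{\mathrm I}^{-1}A_{\mathrm R}$ is self-adjoint in the $A_{\mathrm I}$-inner product. Hence it has an $A_{\mathrm I}$-orthonormal basis of eigenvectors, with real eigenvalues $\lambda_i\ne-\gamma$. Since

$$G=(N+\gamma I)^{-1}\big[N-\gamma I+(1+\gamma^2)(N+\gamma I)^{-1}\big]=(N+\gamma I)^{-2}(N^2+I),$$

these are eigenvectors of $G$ with eigenvalues $(1+\lambda_i^2)/(\lambda_i+\gamma)^2>0$. □

We fix any such $U$ and abbreviate $\|\cdot\|_{A_{\mathrm I}G}$ to $\|\cdot\|$. Thus

$$\|\boldsymbol v\|^2=\boldsymbol v^{\mathrm T}A_{\mathrm I}G\boldsymbol v=\sum_{i=1}^n\theta_i\xi_i^2\qquad\text{for }\boldsymbol v=\sum_{i=1}^n\xi_i\boldsymbol u_i. \tag{2.2}$$

## 3. Block CG method with a matrix-weighted inner product

Let $X_0$ be an initial guess for (2.1), and let

$$E=[\boldsymbol e_0^{(1)},\dots,\boldsymbol e_0^{(s)}]:=X_0-G^{-1}\widehat F$$

be its error. The initial residual is $-GE$, so the search spaces are

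$$\mathcal B_0:=\{\boldsymbol 0\},\qquad \mathcal B_k:=\operatorname{span}\{GE,G^2E,\dots,G^kE\},$$

where the span is taken over all columns. We study the last column and write $\boldsymbol e_k:=\boldsymbol e_k^{(s)}$ for its error after $k$ iterations. Any other column can be treated by renumbering.

In exact arithmetic, the block CG iterate is characterized by the fact that $\boldsymbol e_k$ is the vector of least norm in $\boldsymbol e_0+\mathcal B_k$. In particular,

$$\|\boldsymbol e_k\|\le\|\boldsymbol v\|\qquad\text{for all }\boldsymbol v\in\boldsymbol e_0+\mathcal B_k. \tag{3.1}$$

This is the standard minimization property of the method (Theorem 2 of [6], applied to the symmetric positive definite matrix $A_{\mathrm I}^{1/2}GA_{\mathrm I}^{-1/2}$), and it is also the starting point in [4]. It holds as long as the recurrences are defined. If they break down, we take it as the definition of $\boldsymbol e_k$. We use no other property of the method.

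## 4. Convergence of the block CG method

In this section we prove (1.2). For $1\le m\le n$ put

$$\kappa_m:=\frac{\theta_n}{\theta_m},\qquad \rho_m:=\frac{\sqrt{\kappa_m}-1}{\sqrt{\kappa_m}+1},$$

and let $0^0:=1$. We begin with the textbook Chebyshev estimate.

**Lemma 4.1.** *For every $j\ge0$ there is a real polynomial $p$ of degree at most $j$ such that $p(0)=1$ and $|p|\le2\rho_m^{\,j}$ on $[\theta_m,\theta_n]$.*

*Proof.* If $\theta_m=\theta_n$, take $p(\theta)=(1-\theta/\theta_n)^j$. Otherwise take

$$p(\theta)=T_j\Big(\frac{\theta_n+\theta_m-2\theta}{\theta_n-\theta_m}\Big)\Big/\,T_j\Big(\frac{\theta_n+\theta_m}{\theta_n-\theta_m}\Big),$$

where $T_j$ is the Chebyshev polynomial of the first kind. On $[\theta_m,\theta_n]$ the numerator has modulus at most $1$. The denominator equals $T_j\big(\tfrac12(\rho_m+\rho_m^{-1})\big)=\tfrac12(\rho_m^{\,j}+\rho_m^{-j})\ge\tfrac12\rho_m^{-j}$. □

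**Lemma 4.2.** *If $d\ge0$ and $\boldsymbol w\in\boldsymbol e_0+\mathcal B_d$ lies in $\operatorname{span}\{\boldsymbol u_m,\dots,\boldsymbol u_n\}$, then*

$$\|\boldsymbol e_k\|\le2\rho_m^{\,k-d}\|\boldsymbol w\|\qquad(k\ge d).$$

*Proof.* Since $G\boldsymbol e_0\in\mathcal B_1$ and $G\mathcal B_i\subseteq\mathcal B_{i+1}$, we have $G^j\boldsymbol w\in\mathcal B_{d+j}$ for all $j\ge1$. Take $p$ from Lemma 4.1 with degree at most $k-d$. Because $p(0)=1$,

$$p(G)\boldsymbol w\in\boldsymbol w+\mathcal B_k=\boldsymbol e_0+\mathcal B_k.$$

By (3.1) and (2.2),

$$\|\boldsymbol e_k\|\le\|p(G)\boldsymbol w\|\le\max_{i\ge m}|p(\theta_i)|\,\|\boldsymbol w\|\le2\rho_m^{\,k-d}\|\boldsymbol w\|.\qquad\square$$

It remains to choose $\boldsymbol w$. Let $\widetilde E$ consist of the first $s-1$ columns of $E$, and write

$$U^{-1}G\widetilde E=\begin{bmatrix}\Phi_1\\ \Phi_2\end{bmatrix},\qquad \boldsymbol e_0=\sum_{i=1}^ny_i\boldsymbol u_i,\qquad \widetilde{\boldsymbol y}:=[y_1,\dots,y_{s-1}]^{\mathrm T},$$

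where $\Phi_1$ is square of order $s-1$. The proof in [4] assumes, through Lemma 4.3 there, that $\Phi_1$ is nonsingular.

**Theorem 4.1.**

(i) *If $\Phi_1$ is nonsingular and $\boldsymbol w:=\boldsymbol e_0-G\widetilde E\,\Phi_1^{-1}\widetilde{\boldsymbol y}$, then*

$$\|\boldsymbol e_k\|\le2\rho_s^{\,k-1}\|\boldsymbol w\|\qquad(k\ge1). \tag{4.1}$$

*In particular, if also $\theta_s<\theta_n$, then (1.2) holds for all $k\ge1$ with $c=4\|\boldsymbol w\|^2/\rho_s^2$.*

(ii) *Let $E$ be arbitrary and $\boldsymbol w':=\prod_{j=1}^{s-1}(I-G/\theta_j)\,\boldsymbol e_0$. If $\theta_s<\theta_n$, then (1.2) holds for all $k\ge0$ with*

$$c=\rho_s^{-2(s-1)}\max\{4\|\boldsymbol w'\|^2,\|\boldsymbol e_0\|^2\}.$$

*Proof.* (i) We have $\boldsymbol w\in\boldsymbol e_0+\mathcal B_1$, and the first $s-1$ entries of $U^{-1}\boldsymbol w$ are $\widetilde{\boldsymbol y}-\Phi_1\Phi_1^{-1}\widetilde{\boldsymbol y}=\boldsymbol 0$. Lemma 4.2 with $m=s$ and $d=1$ gives (4.1), and squaring gives (1.2).

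(ii) We have $\boldsymbol w'\in\boldsymbol e_0+\mathcal B_{s-1}$, and the $j$th factor removes the component along $\boldsymbol u_j$. For $k\ge s-1$, apply Lemma 4.2 with $m=s$ and $d=s-1$. For $k<s-1$, use $\|\boldsymbol e_k\|\le\|\boldsymbol e_0\|$. □

Part (i) proves the theorem of [4] under the assumptions of its original proof, except that the dimension assumption is not needed. Part (ii) shows that the statement remains true when $\Phi_1$ is singular. For $s=1$ it is the classical estimate $\|\boldsymbol e_k\|\le2\rho_1^k\|\boldsymbol e_0\|$. The benefit of the block method is expressed by (i), where a single iteration accounts for all $s-1$ eigencomponents. Part (ii) makes no use of the other right-hand sides, and its constant can be very large.

The correction in (i) uses only $s-1$ of the $s$ initial residuals. With all of them, one more eigenvalue can be removed.

**Corollary 4.1.** *Let $s<n$, and assume that the top $s\times s$ submatrix $\Psi$ of $U^{-1}GE$ is nonsingular. Then, with $\widehat{\boldsymbol w}:=\boldsymbol e_0-GE\,\Psi^{-1}[y_1,\dots,y_s]^{\mathrm T}$,*

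$$\|\boldsymbol e_k\|\le2\rho_{s+1}^{\,k-1}\|\widehat{\boldsymbol w}\|\qquad(k\ge1).$$

*Proof.* We have $\widehat{\boldsymbol w}\in\boldsymbol e_0+\mathcal B_1$, and the first $s$ entries of $U^{-1}\widehat{\boldsymbol w}$ vanish. Apply Lemma 4.2 with $m=s+1$ and $d=1$. □

## 5. The constant and an example

This section is not needed for the proof. We relate our constant to the quantities in [4] and show the limits of the bound.

**5.1. The constant.** Assume that $\Phi_1$ is nonsingular and $\theta_s<\theta_n$. The theorem in [4] leaves $c$ unspecified. Put $[z_s,\dots,z_n]^{\mathrm T}:=\Phi_2\Phi_1^{-1}\widetilde{\boldsymbol y}$ and $\tau:=(\theta_n+\theta_s-2\theta_1)/(\theta_n-\theta_s)$. The proof there arrives at the expression $c_1+4\tau^2c_2+4\tau c_3$, where

$$c_1=4\sum_{i=s}^n\theta_iy_i^2,\qquad c_2=4\sum_{i=s}^n\theta_iz_i^2,$$

and $c_3$ is a cross term which vanishes when all $z_i$ are zero. The constant in Theorem 4.1 (i) is

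$$c=\frac4{\rho_s^2}\sum_{i=s}^n\theta_i(y_i-z_i)^2\le\frac{(\sqrt{c_1}+\sqrt{c_2})^2}{\rho_s^2}.$$

It is therefore controlled by the same initial data, and the factor $\rho_s^{-2}$ corresponds to one iteration.

**5.2. An example.** Let $n=4$, $s=3$, and $(\theta_1,\dots,\theta_4)=(2,4,6,6+\varepsilon)$ with $\varepsilon\ge0$. Take $\gamma=0$, $A_{\mathrm I}=I$, and the indefinite matrix $A_{\mathrm R}=\operatorname{diag}\big((-1)^i(\theta_i-1)^{-1/2}\big)$. Then $G=\operatorname{diag}(\theta_i)$, and we may take $U=I$. Choose $E$ so that

$$GE=\begin{bmatrix}1&1&2\\1&0&4\\0&0&6\\0&1&0\end{bmatrix}.$$

Here $\Phi_1$ is nonsingular, and the dimension assumption of [4] holds for $k=1$. We have

$$\boldsymbol e_0=[1,1,1,0]^{\mathrm T},\qquad \boldsymbol w=[0,0,1,0]^{\mathrm T},\qquad \|\boldsymbol w\|^2=6,\qquad z_3=z_4=0.$$

The vector $\boldsymbol\nu=[3,-3,1,-3]^{\mathrm T}$ satisfies $\boldsymbol\nu^{\mathrm T}GE=0$, so $\boldsymbol\nu^{\mathrm T}\boldsymbol e_1=\boldsymbol\nu^{\mathrm T}\boldsymbol e_0=1$. By the Cauchy–Schwarz inequality,

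$$\|\boldsymbol e_1\|^2\ge\Big(\sum_{i=1}^4\frac{\nu_i^2}{\theta_i}\Big)^{-1}>\frac19\qquad\text{for every }\varepsilon\ge0.$$

On the other hand, $\rho_3\to0$ as $\varepsilon\to0$. This has three consequences.

1. For $\varepsilon=0$ and $k=1$, the bound (1.2) fails for every $c$. Hence the condition $\theta_s<\theta_n$ cannot be dropped from (1.2), although (4.1) holds without it.
2. The exponent $k-1$ in (4.1) cannot be replaced by $k$, even if the factor $2$ is replaced by a larger absolute constant.
3. The expression $c_1+4\tau^2c_2+4\tau c_3$ equals $24$, so it is not an admissible value of $c$ for small $\varepsilon>0$. The reason is that in [4] a bound on the Chebyshev ratios is taken out of a sum whose terms may have different signs. Taking absolute values term by term repairs this step, and the statement of the theorem there is unaffected.

## 6. Conclusions

We have derived the convergence bound of [4], for $\theta_s<\theta_n$ and in exact arithmetic, from the minimization property and the scalar Chebyshev estimate alone. The simplification comes from removing the lowest eigencomponents before the polynomial is applied. The proof gives explicit constants and needs no assumption on the dimension of the block Krylov subspace. If $s<n$ and the top $s\times s$ block of the initial residual in the eigenbasis is nonsingular, the same argument gives the rate associated with $\theta_n/\theta_{s+1}$.
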